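# Adversarial Team Games Have No Compact Public Belief State

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-player zero-sum games and in fully cooperative games, search relies on public belief states, which summarize the past by a short vector. For a team that correlates its strategies against an adversary, the known representations need one entry for every *set* of private states. We show that no compact replacement exists. Our tool is a converse of the team-to-coordinator conversion: with only public actions and $O(m)$ private states, a team simulates a player who makes hidden choices among $2^m$ alternatives. This has three consequences for the team-maxmin equilibrium with correlation (TMECor). First, with $k$ private states, summaries that support depth-limited solving need $2^{\Theta(k)}$ bits. Second, for games given by their rules, approximating the TMECor value is EXP-complete for polynomial horizons and EXPSPACE-complete in general. Without correlation, the same problems are PSPACE-complete and EXP-complete. Third, with no complexity assumption, no dynamic program with states of quasi-polynomial size approximates the TMECor value. In particular, no efficient conversion to two-player games keeps both the public states and the horizon polynomial.

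## 1 Introduction

Large two-player zero-sum (2p0s) games are played without storing their trees. At each public state, an agent keeps a belief over private states and a vector of values promised to the opponent, and it recomputes everything else by search [7–9]. Fully cooperative games have a similar decomposition, in which a coordinator tracks a belief and prescribes an action for each private state [10].

Carminati, Cacciamani, Ciccone and Gatti [1, 2] combined the two ideas for *adversarial team games* (ATGs). They convert the team into a coordinator, and prove that Nash equilibria of the resulting 2p0s game give TMECor strategies. The adversary does not see the prescriptions, so the coordinator acquires private information of its own: the set of private states consistent with what it has prescribed. A public belief in the converted game is a distribution over these sets, and has dimension up to $2^k$.

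The authors of [1] leave open whether more efficient abstractions exist. They also propose continual resolving, and generating the game online, as the route to large instances. That route needs a compact state. We ask whether any construction can provide one.

**Related works.** One line of work compresses the team's strategy space. Tree decompositions [3] and the team belief DAG [4, 5] have size polynomial in the game tree and exponential in a parameter closely related to $k$. Subgame solving on this DAG is studied in [6]. The accompanying lower bounds are NP-hardness [15, 14] and a bound under the exponential time hypothesis [5]. They concern the total cost of solving an explicit tree. They do not decide our question, since they already hold for cooperative games, which do have compact states.

A second line studies dynamic programs over common-information beliefs. Kartik, Nayyar and Mitra [11] treat teams whose members randomize independently. They expect their approach to extend to randomness shared secretly within a team [11, Remark 3]. Tang et al. [12] allow such randomness and show that equilibria in their class of belief-based strategies may fail to exist. That result concerns one particular compression.

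Succinct games with unrestricted hidden information are known to capture exponential-time classes [16, 17]. Those constructions have exponentially many private states, so they do not distinguish teams from single players in our setting. We borrow the refereed-game technique of Feige and Kilian [16] and the idea of two-prover commitment from Ben-Or, Goldwasser, Kilian and Wigderson [18].

**Original contributions.** We give a *reverse conversion* from 2p0s games with hidden $m$-bit choices to public-action ATGs with $O(m)$ private states (Theorem 3). It preserves the value exactly, up to a fixed affine map. Thus the coordinator's exponentially many private states can be as expressive as arbitrary hidden states.

From this we derive a tight exponential bound on summaries (Theorem 4), a complete complexity classification (Theorem 5), and an unconditional lower bound against all dynamic programs (Theorem 6). Corollaries 7 and 8 apply these to conversions and to continual resolving.

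For explicit team-versus-team games, correlation lowers the complexity from $\Sigma_2^P$ to $\Delta_2^P$ [4, 5]. In our setting it raises the complexity, and the secret correlation device is the only cause.

## 2 Preliminaries

**Adversarial team games.** A team plays against an adversary $o$ in the presence of chance. The team maximizes a payoff $u\in[0,1]$ and the adversary minimizes it. As in [1], turns are public.

The *public states* are binary strings $S$ forming a tree of depth at most $D$, the *horizon*. Each holds a set $H(S)$ of histories, and the root holds one. A nonterminal $S$ has a single mover, and the children of its histories make up $H(S0)\cup H(S1)$. If the mover is chance, the children have given probabilities. If the mover is a player, each history has one child for each action $a\in\{0,1\}$. The game has *public actions* if that child always lies in $H(Sa)$.

Each player partitions each $H(S)$ into *private states*, and the mover's private states are her information sets. Players have perfect recall: histories in one private state of a player have parents in one private state of hers and, if she moved there, follow the same action. We write $k$ for the maximum, over $S$, of the total number of private states of the team members at $S$.

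**Games given by their rules.** Each public state has a *position*, a bit string. The *rules* consist of the root position, the number $D$ in binary, and a circuit. The circuit maps a position to the positions of its two children and to explicit *tables* of the data above, with dyadic probabilities and payoffs. This models the access that a game simulator provides.

We write $n$ for the length of the rules, so $k\le n$, $|H(S)|\le n$ and $D\le 2^n$. A game is *short* if $D\le n$.

**Strategies and values.** The *TMECor value* [14] is the largest payoff that the team can guarantee with a distribution over joint pure plans. The *TME value* [13] is the largest it can guarantee when its members randomize independently. They coincide in 2p0s games and in games without an adversary.

For fixed $\varepsilon\in(0,1)$, the *value problem* takes rules and a threshold $\theta$. It must accept if the value is at least $\theta+\varepsilon$ and reject if the value is at most $\theta$.

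## 3 How to Summarize a Public State

We formalize a compact state in two ways. The first is information-theoretic and models depth-limited solving. Fix a game except for its payoffs, and fix a *cut*, a set of public states none of which precedes another. Let $u^{\rm in}$ be the payoffs below the cut and $u^{\rm out}$ the remaining ones.

**Definition 1 (Summary).** An *$s$-bit summary* for a threshold $\theta$ is a pair of predicates $A(u^{\rm out},\omega)$ and $A'(u^{\rm in},\omega)$, with $\omega\in\{0,1\}^s$, such that:

- if the value is at least $\theta+\varepsilon$, some $\omega$ satisfies both predicates;
- if the value is at most $\theta$, no $\omega$ does.

In safe resolving [7], $\omega$ consists of beliefs and promised values. Predicate $A$ says that the trunk is good provided the promises are kept, and $A'$ says that the subgames can keep them. The definition allows any other content, and puts no limit on computation.

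The second notion allows arbitrary processing of the whole game.

**Definition 2 (Recursion).** A *recursion of size $s\ge n$* is an alternating algorithm that solves the value problem with $O(s)$ bits of memory in $\mathrm{poly}(D,s)$ steps.

Equivalently, it converts the game into one of perfect information with $O(s)$-bit positions. This covers dynamic programs that maximize, minimize and average over states of that size. To simulate an average of two terms, one guesses both values and universally checks one.

We use two facts from [20]. An alternating algorithm with space $s$ can be simulated in deterministic time $2^{O(s)}$. One with time $t$ can be simulated in deterministic space $\mathrm{poly}(t)$.

The following benchmark assembles known ideas: promised values [7], prescriptions [10], and the coordinator's beliefs [1, 3, 4]. All proofs are in Appendix A.

**Theorem 1.** *For every fixed $\varepsilon$, the TME value has a recursion of size $\mathrm{poly}(n)$, and the TMECor value has one of size $2^{O(k)}\mathrm{poly}(n)$. The same numbers of bits per cut state suffice for summaries. For summaries, $n$ need only bound $\log D$ and the size of the tables.*

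So teams without correlation, 2p0s games and cooperative games all have compact states.

## 4 Envelope Representation

We use an intermediate class of 2p0s games with very large public states.

**Definition 3 (Envelope game).** Max and Min play with one or two envelopes, initially empty. Each move is of one of three kinds:

- a public bit, chosen by Max, by Min or by a fair coin;
- a *seal*, in which Max secretly writes a string $\sigma\in\{0,1\}^m$ in an empty envelope;
- an *opening*, which makes the content of an envelope public and empties it.

The public record determines the next move and the payoff in $[0,1]$, through a position updated by a circuit. All envelopes are opened before the game ends.

These games can referee long computations. The next lemma adapts the protocol of [16], replacing the referee's private coins by envelopes that are audited at random.

**Lemma 2.** *Fix a deterministic one-tape machine $M$. Suppose that on input $w$ it uses at most $2^\ell$ cells and $2^N$ steps, with $\ell\ge2$ and $N\ge1$. In time $\mathrm{poly}(|w|,\ell,\log N)$ one can construct an envelope game with $m=O(\ell)$ and horizon $\mathrm{poly}(\ell,N)$. Its value is at least $0.9$ if $M$ accepts $w$, and at most $0.1$ otherwise.*

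## 5 Reverse Team Conversion Algorithm

We now replace each envelope by a single card from a small deck.

Justesen's codes [19], padded with zeros, give an efficiently computable map $C_0:\{0,1\}^m\to\{0,1\}^\nu$. Here $\nu=O(m)$ is a power of two, and distinct codewords differ in at least $\delta\nu$ coordinates, for an absolute constant $\delta>0$. The deck is $X=\{1,\dots,\nu\}\times\{0,1\}$. For a card $x=(i,b)$, put $C(\sigma,x)=C_0(\sigma)_i\oplus b$. For a uniform card, each bit $a$ and all $\sigma\ne\sigma'$,

$$
\Pr[C(\sigma,x)=a]=\frac12,\qquad \Pr[C(\sigma,x)=C(\sigma',x)=a]\le\frac{1-\delta}{2}.\tag{1}
$$

Fix a power of two $\lambda\le\delta/8$.

**Algorithm 1 (Reverse Team Conversion).** The team has a *speaker* and one *holder* per envelope. The adversary takes the role of Min.

1. The speaker makes Max's public moves. Coins and Min's moves are copied.
2. At a seal, chance privately deals a fresh uniform card $x$ to the holder of that envelope. She announces one bit $a$.
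3. At an opening, the speaker announces a string $\sigma$, and then the card is shown.
   - If $C(\sigma,x)\ne a$, there is a *foul* and the game ends with payoff $0$.
   - Otherwise play continues as if the envelope had contained $\sigma$.
4. A final payoff $u$ becomes $1-\lambda+\lambda u$.

Strings and cards are made public one bit at a time. The only private information is each holder's current card. Hence $k\le2|X|+1=O(m)$, and a public state has at most $|X|^2$ histories. The rules grow polynomially and the horizon grows by a factor $O(m)$.

**Theorem 3.** *If an envelope game has value $v$, its conversion is a public-action ATG with TMECor value exactly $1-\lambda+\lambda v$.*

The team is meant to choose $\sigma$ with its correlation device and announce $a=C(\sigma,x)$. This bit reveals nothing about $\sigma$. It still binds the speaker, who does not know the card and risks a foul by naming another string.

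## 6 Limits of Public-Information Abstractions

Our first lower bound matches Theorem 1 and holds for explicit trees.

**Theorem 4.** *There is a constant $\varepsilon>0$ such that, for infinitely many $k$, the following holds. Some public-action game tree with two team members, depth $O(k)$ and tables of size $\mathrm{poly}(k)$ has a cut of two public states at which, for some threshold, every TMECor summary needs $2^{\Omega(k)}$ bits.*

At the same cut, $\mathrm{poly}(k)$ bits suffice for TME. We next classify the value problem.

**Theorem 5.** *For every fixed $\varepsilon\in(0,1)$, the value problem is complete for the following classes.*

| | Short games | All games |
|---|---|---|
| 2p0s games, and TME | PSPACE | EXP |
| TMECor | EXP | EXPSPACE |

*The TMECor bounds hold with public actions, three team members, and an adversary without private information. For some constant $\varepsilon$, short games remain EXP-hard with two members when the only private information is one card, whose holder takes a single binary action.*

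Neither $\mathrm{PSPACE}\ne\mathrm{EXP}$ nor $\mathrm{EXP}\ne\mathrm{EXPSPACE}$ is known, but at least one of them holds. A compact state would collapse both columns at once, and this gives an unconditional result. Below, *quasi-polynomial* means $2^{(\log n)^{O(1)}}$.

**Theorem 6.** *Fix any $\varepsilon\in(0,1)$.*

*(a) The TMECor value has no recursion of quasi-polynomial size.*

*(b) It has no recursion of size $2^{o(k)}\mathrm{poly}(n)$, unless every language decidable in time $2^{O(|w|)}$ is decidable in space $2^{o(|w|)}$.*

*Both statements hold for games with public actions.*

**Corollary 7.** *Fix $\eta<1/2$. No quasi-polynomial-time algorithm maps every ATG to the rules of a 2p0s game with horizon $\mathrm{poly}(n,D)$ and value within $\eta$ of the TMECor value.*

The output tree is allowed to be exponentially larger than the input tree. What cannot be achieved is an efficiently described game with few histories per public state.

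Finally, we consider agents that search during play. For a polynomial $p$, a *$p$-bounded coordinator* is a randomized program of length and workspace at most $p(n)$. It reads the public moves and, at each team move, prescribes an action for every private state. It may take $2^{p(n)}$ steps per move. Its code may depend arbitrarily on the game, so it can contain trained value networks.

**Corollary 8.** *Suppose $\mathrm{PSPACE}\ne\mathrm{EXP}$. For every polynomial $p$ and every $\eta\in(0,1/3)$, there is a short public-action ATG with TMECor value at least $1-\eta$ in which no $p$-bounded coordinator guarantees more than $2\eta$.*

*In contrast, for every fixed $\varepsilon$ there is a polynomial $p$ such that, in every short game, a $p$-bounded coordinator guarantees the TME value minus $\varepsilon$.*

## 7 Conclusions

Public information gives compact states for cooperation and for competition separately. When a team hides its conventions from an adversary, the conventions can encode exponentially many hidden states. The large public states of the conversion in [1] are therefore inherent to TMECor.

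Two limitations remain. Our bound against arbitrary recursions is unconditional only beyond quasi-polynomial size, and its exponential form uses a complexity assumption. Also, our games are constructed to enforce commitments. Whether the payoffs of Bridge or of collusive poker can do so is open.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Evaluating a strategy.** Fix a team strategy. Let $r(h)$ be the probability that chance and the team take all their actions on the path to $h$. For a private state $J$ of the adversary at $S$, define

$$
c(J)=\begin{cases}
\sum_{h\in J}r(h)u(h)&\text{if $S$ is terminal},\\
\min_a\sum_{J'\text{ follows }(J,a)}c(J')&\text{if the adversary moves at $S$},\\
\sum_{J'\text{ follows }J}c(J')&\text{otherwise}.
\end{cases}\tag{2}
$$

Here $J'$ ranges over her private states at $S0$ and $S1$. By perfect recall, (2) computes her best response. So its value at the root is the payoff that the team strategy guarantees.

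**Local rules.** For TME, the *local rule* at $S$ lists the moving member's action probabilities. We put $\mu_S=(r(h))_{h\in H(S)}$.

For TMECor, first fix a joint pure plan. Call a member's private state *live* if her plan prescribes all her own actions leading to it. Let $B_S$ be the set of live private states at $S$. If a member moves at $S$, let $\gamma_S$ be the prescription used there. Then $B_{S0}$ and $B_{S1}$ are functions of $(B_S,\gamma_S)$. A history is consistent with the plan exactly when all members' private states at it are live.

Given a distribution over plans, define the local rule
$$\kappa_S(\gamma\mid B)=\Pr[\gamma_S=\gamma\mid B_S=B].$$
Draw a new plan from the root down, using these rules. By induction on $|S|$, the law of $B_S$ is unchanged, and so is $r$. Conversely, any local rules define a distribution over plans in this way. We put
$$\mu_S(B,h)=\Pr[B_S=B]\cdot(\text{chance probability of }h).$$

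In both cases, $r$ on $H(S)$ is a nonnegative linear function of $\mu_S$. So are $\mu_{S0}$ and $\mu_{S1}$, once the local rule is fixed. The vectors and rules have $\mathrm{poly}(n)$ entries for TME and $2^{O(k)}\mathrm{poly}(n)$ entries for TMECor.

**The algorithm.** It stores the current position, the vector $\mu_S$, and a promised value for each of the adversary's private states. At the root it guesses a promise greater than $\theta$.

At a terminal state, it checks that each promise is at most the right side of (2). At any other state, it guesses the local rule and the promises at both children, and makes the same check. It then universally chooses a child and updates $\mu$.

**Precision.** Restrict local rules to multiples of $2^{-L}$. Rounding changes each distribution by at most $2^{k-L}$ in total variation. A play uses at most $D$ of them, so the guarantee changes by at most $D2^{k-L}$.

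Store all other numbers in floating point with $L$-bit mantissas, and round every operation down. The nonzero numbers in an evaluation of (2) lie between $2^{-O(D(L+n))}$ and $n$, so exponents need $O(n+\log L)$ bits. Every chain of dependent operations has length $2^{\mathrm{poly}(n)}$, and each operation loses a factor of at most $1-2^{1-L}$. Thus $L=\mathrm{poly}(n)$ makes both the error from the rules and the relative arithmetic error at most $\varepsilon/4$.

If the value is at least $\theta+\varepsilon$, guessing rounded optimal rules and their computed values leads to acceptance. Conversely, an accepting computation specifies a local rule at every public state. Since (2) is monotone and rounding is downward, these rules guarantee more than $\theta$.

For summaries, let $\omega$ list $\mu_S$ and the promises at the cut states. The two predicates assert that the checks can be passed outside the cut and below it, respectively. ∎

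### A.2 Proof of Lemma 2

**Encoding.** Put $g=\lceil\log_2\ell\rceil$ and $d=\lceil\ell/g\rceil$. View $M$ as a cellular automaton on a cyclic tape of $2^{gd}\ge2^\ell$ cells, over a fixed alphabet $\Sigma$. The symbol $\alpha_{t+1}(i)$ of cell $i$ at time $t+1$ is a fixed function $\Delta$ of the symbols of cells $i-1,i,i+1$ at time $t$. We may assume that at time $2^N$ a designated cell holds *accept* or *reject*, after increasing $N$ by $O(\ell)$ if necessary.

Let $q$ be the least power of two exceeding both $|\Sigma|$ and $20d2^g$. Embed $\Sigma$ in $\mathbb F_q$, and identify the cells with $K^d$, where $K\subset\mathbb F_q$ has size $2^g$. Let $\chi_i$ be the Lagrange polynomial of $i\in K^d$, and put
$$P_t(z)=\sum_{i\in K^d}\chi_i(z)\,\alpha_t(i).$$
Its total degree is at most $e=d(2^g-1)$, and $e/(q-1)\le1/20$.

A pair $(z,y)\in\mathbb F_q^d\times\mathbb F_q$ is *true at time $t$* if $P_t(z)=y$. Envelopes hold pairs. Since $q=O(\ell^2)$, a pair takes $(d+1)\log_2q=O(\ell)$ bits.

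**Rounds.** The game maintains an interval $[t,t+2^j]$ and a *claim* by Min, which is a pair asserted to be true at time $t+2^j$. If $t>0$, there is also a *kept* envelope, intended to be true at time $t$. Initially $t=0$ and $j=N$, and the claim says that the designated cell holds *reject*.

Choose a power of two $\beta$ with $1/(20N)<\beta\le1/(10N)$, and put $R=\beta^{-2}$. While $j>0$, let $t'$ be the midpoint of the interval and play a round of at most $R$ trials:

1. Max seals a pair in an empty envelope.
2. With probability $\beta$, decided by public coins, this envelope becomes the kept one. The previous kept envelope, if any, is opened and ignored. The round ends with the upper half of the interval.
3. Otherwise the envelope is opened, showing $(z,y)$. Min either proceeds to the next trial or *objects* by naming $y'\ne y$. After an objection, $(z,y')$ becomes the claim and the round ends with the lower half of the interval.

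If $R$ trials pass without ending the round, Min wins.

**Endgame.** Now the interval is $[t,t+1]$, and the claim $(b,y)$ asserts that $\sum_i\chi_i(b)\alpha_{t+1}(i)=y$.

Min splits the claimed sum between the two halves of the index set, and Max selects a half. After $gd$ such steps, the claim reads $\chi_i(b)\alpha_{t+1}(i)=y^*$ for one cell $i$. Min names symbols for cells $i-1,i,i+1$ at time $t$. She loses unless $\chi_i(b)$ times $\Delta$ of these symbols equals $y^*$. Max then selects one of the three cells, say $i'$, with named symbol $\zeta$.

If $t=0$, Min wins exactly when $\alpha_0(i')=\zeta$. Otherwise:

1. Max names a direction $\xi\in\mathbb F_q^d$.
2. Min names a univariate polynomial $Q$ of degree at most $e$ with $Q(0)=\zeta$.
3. The kept envelope is opened, showing $(z,y)$.

Max wins exactly when some $\tau\ne0$ satisfies $z=i'+\tau\xi$ and $Q(\tau)\ne y$.

Malformed messages lose. When the game ends, any remaining envelopes are opened. Max receives $1$ if she wins and $0$ otherwise.

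The position never stores $t$. It stores whether $t=0$, the counter $j$, the trial number, which envelope is kept, the claim and the current messages. This gives the stated size and horizon.

**If $M$ rejects.** Min always tells the truth, and objects exactly when an opened pair is false at time $t'$. She wins whenever all kept pairs are true, by taking $Q(\tau)=P_t(i'+\tau\xi)$.

In any round, the first false pair that Max seals ends the round. It is kept with probability $\beta$ and otherwise meets an objection. So Max wins with probability at most $N\beta\le0.1$.

**If $M$ accepts.** Max always seals $(z,P_{t'}(z))$ with a fresh uniform $z$. Then Min's claim is false throughout. Some round exhausts its trials with probability at most $N(1-\beta)^R\le Ne^{-10N}<1/20$.

In the endgame, Max selects a false half each time, and then a cell with $\alpha_t(i')\ne\zeta$. If $t=0$, she wins.

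Otherwise the kept point $z$ is uniform and independent of the public record. Max draws a uniform $\tau\ne0$ and names $\xi=(z-i')/\tau$. The pair $(\xi,\tau)$ is uniform, so $\tau$ is independent of Min's view. The polynomials $Q$ and $\tau\mapsto P_t(i'+\tau\xi)$ differ at $0$, so they agree on at most $e$ points. Hence Max loses the endgame with probability at most $1/20$, and wins overall with probability at least $0.9$. ∎

### A.3 Proof of Theorem 3

**The team can guarantee $1-\lambda+\lambda v$.** The correlation device draws a pure strategy from an optimal mixed strategy of Max. This determines her public moves and sealed strings as functions of the public record. The speaker follows it, and each holder announces $C(\sigma,x)$ for the string $\sigma$ to be sealed. No foul occurs.

By (1), each announcement is a uniform bit, independent of the drawn strategy and of the earlier public history. When the card is shown, it is uniform on $\{x:C(\sigma,x)=a\}$, and $\sigma$ is already public. Min could generate both observations herself. So every adversary strategy induces a strategy of Min with the same distribution of outcomes, which proves the claim.

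**The adversary can hold the team to $1-\lambda+\lambda v$.** She plays an optimal strategy of Min, ignoring announcements and cards. It suffices to consider a pure team plan.

At a seal, given the public history, the holder's announcement is a function $f$ of her new card. The card influences no further move until it is shown. So, conditional on the public history up to that moment, it is uniform on $f^{-1}(a)$.

Define
$$e_a(\sigma)=\Pr_x[f(x)=a,\ C(\sigma,x)\ne a],$$
and let $\sigma_a$ minimize $e_a$. For $\sigma\ne\sigma_a$, (1) gives
$$e_a(\sigma)+e_a(\sigma_a)\ge\Pr[f=a]-\frac{1-\delta}2,\qquad e_{1-a}(\sigma_{1-a})\ge\Pr[f=1-a]-\frac12 .$$
Adding these inequalities yields
$$e_a(\sigma)+e_0(\sigma_0)+e_1(\sigma_1)\ge\delta/2.\tag{3}$$

Call a seal *bad* if $e_0(\sigma_0)+e_1(\sigma_1)\ge\delta/4$. Call an opening *bad* if the speaker names a string other than the corresponding $\sigma_a$. Both properties are determined by the public history, before the card is dealt or shown, respectively. Condition on the public history at the first bad event.

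- Suppose it is a seal. To finish without a foul, its card must pass its check. Whatever string is named, this has probability at most $1-e_0(\sigma_0)-e_1(\sigma_1)\le1-\delta/4$.
- Suppose it is an opening. Its seal was not bad, so (3) gives $e_a(\sigma)\ge\delta/4$. A foul follows with probability $e_a(\sigma)/\Pr[f=a]\ge\delta/4$.

Therefore
$$\Pr[\text{foul}]\ge\frac\delta4\,\Pr[\text{some bad event}].\tag{4}$$

Now define a strategy of Max in the envelope game. She privately simulates the team's plan, including the cards, and copies the speaker's public moves. At each seal she writes $\sigma_a$ for the simulated announcement $a$. After the first bad event or foul, she plays arbitrarily.

Couple the two games so that they agree until that time. Let $U\in[0,1]$ be Max's payoff, so that $\mathbb E U\le v$. In every outcome, the team's payoff is at most
$$1-\lambda+\lambda U+\lambda\,\mathbf 1[\text{some bad event}]-(1-\lambda)\,\mathbf 1[\text{foul}].$$
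Since $(1-\lambda)\delta/4\ge\lambda$, inequality (4) bounds its expectation by $1-\lambda+\lambda v$. ∎

### A.4 Proof of Theorem 4

Let $m\ge4$ be a power of two, and identify $\mathbb F_{2^m}$ with $\{0,1\}^m$. For polynomials $\phi,\psi$ over this field of degree less than $2^{m/4}$, define a game with one envelope:

1. Max seals a pair $(z,y)$ of field elements.
2. A public coin selects *out* or *in*. Further coins select a uniform $j\in\{1,\dots,m\}$.
3. Max announces the first $j-1$ bits of $z$, and Min guesses bit $j$.
4. The envelope is opened.

Max wins if three conditions hold: her prefix was correct, Min's guess was wrong, and $y$ equals $\phi(z)$ on side *out* or $\psi(z)$ on side *in*.

If $\phi=\psi$, Max guarantees $1/2$ by choosing $z$ uniformly and $y=\phi(z)$.

If $\phi\ne\psi$, their agreement set $Z$ has fewer than $2^{m/4}$ elements. With probability $1/2$, let Min guess at random. Otherwise let her use the halving rule [22]: she guesses the most frequent next bit among the elements of $Z$ with the announced prefix. For $z\in Z$, each error at least halves this set, so the rule errs for at most $m/4$ values of $j$. There are two cases.

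- If $z\in Z$, Max wins with probability at most $\frac12\cdot\frac12+\frac12\cdot\frac14=\frac38$.
- If $z\notin Z$, then $y$ is correct on at most one side. Max wins with probability at most $\frac12\cdot\frac34=\frac38$.

Apply Theorem 3. The resulting tree does not depend on $\phi$ or $\psi$, and has $k=\Theta(m)$ and depth $O(m)$. Take as the cut the two public states reached by an announcement followed by *in*. Then $u^{\rm out}$ depends only on $\phi$, and $u^{\rm in}$ only on $\psi$.

Put $\theta=1-5\lambda/8$ and $\varepsilon=\lambda/8$. Each game $(\phi,\phi)$ has a string $\omega$ satisfying both predicates. If two different polynomials $\phi,\psi$ shared such a string, it would also satisfy both predicates for $(\phi,\psi)$, whose value is at most $\theta$. Hence $2^s$ is at least the number of polynomials, and $s\ge m2^{m/4}$. ∎

### A.5 Proof of Theorem 5

We first combine the two constructions and amplify the gap.

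**Lemma 9.** *Fix $\eta>0$. Under the hypotheses of Lemma 2, one can construct in time $\mathrm{poly}(|w|,\ell,\log N)$ a public-action ATG with three members, an adversary without private information, $k=O(\ell)$ and horizon $\mathrm{poly}(\ell,N)$. Its TMECor value is at least $1-\eta$ if $M$ accepts $w$, and at most $\eta$ otherwise.*

*Proof.* Lemma 2 and Theorem 3 give a game of value at least $1-0.1\lambda$ or at most $1-0.9\lambda$, respectively. Play it a constant number of times in sequence, showing all cards after each repetition. Scores are public and are stored in the position. The team receives $1$ if its average score is at least $1-\lambda/2$, and $0$ otherwise.

By repeating an optimal strategy with fresh randomness, either side enforces its bound on the conditional expected score of each repetition. Azuma's inequality shows that $O(\lambda^{-2}\log(1/\eta))$ repetitions suffice. ∎

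**TMECor.** Use Lemma 9 with $\theta=\eta=(1-\varepsilon)/2$. For a language in EXP, take $\ell=N=\mathrm{poly}(|w|)$, and pad the rules to make the game short. For a language in EXPSPACE, take $\ell=\mathrm{poly}(|w|)$ and $N=O(2^\ell)$. This choice of $N$ is valid because a halting machine repeats no configuration. Both reductions run in polynomial time.

Membership in EXPSPACE follows from Theorem 1, whose algorithm runs in alternating time $2^{\mathrm{poly}(n)}$. For short games, use the unknowns $\Pr[B_S=B,\gamma_S=\gamma]$ and $c(J)$ from A.1, and replace the minima in (2) by inequalities. This is a linear program of size $2^{O(D+k)}\mathrm{poly}(n)$, as in [3, 4], so the problem is in EXP.

**TME and 2p0s games.** Theorem 1 uses alternating polynomial space, and alternating polynomial time on short games. These classes equal EXP and PSPACE [20]. Hardness follows because an alternating machine is itself a 2p0s game with one history per public state.

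**One card.** For a language in EXP, the game of Lemma 2 has polynomially many seals. Replace them by one initial seal, containing a key with one $m$-bit block for each.

In place of the $i$-th seal, Max publishes her string XOR the $i$-th block. In place of its opening, she names that block, and play continues with the decoded string. At the end the key is opened, and she receives $0$ if any named block was wrong.

With a uniform key, the published strings reveal nothing, so the value does not decrease. Conversely, let Min play her original optimal strategy on the decoded record. A pure strategy of Max fixes the key, and hence the strings she has sealed. Naming a wrong block gives the least possible payoff. So the value does not increase.

Theorem 3 now yields a game with one speaker, one holder who acts once, and gap $0.8\lambda$. ∎

### A.6 Proofs of Theorem 6 and Corollary 7

**Theorem 6(a).** Suppose a recursion of quasi-polynomial size exists. Let $\mathcal L$ be any language decidable in space $2^{|w|}$.

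Apply Lemma 9 with $\ell=O(|w|)$ and $N=O(2^\ell)$. The game has rules of length $\mathrm{poly}(|w|)$, so the recursion decides $\mathcal L$ in alternating quasi-polynomial *space*. Hence a deterministic one-tape machine $M'$ decides $\mathcal L$ in time $2^{N'}$, for some $N'=2^{(\log|w|)^{O(1)}}$.

Apply Lemma 9 again, to $M'$, with $\ell=N=N'$. This time both the rules and the horizon have quasi-polynomial size. Quasi-polynomial bounds are closed under composition, so the recursion decides $\mathcal L$ in alternating quasi-polynomial *time*. Hence $\mathcal L$ is decidable in deterministic quasi-polynomial space.

This holds for every language decidable in space $2^{|w|}$, which contradicts the space hierarchy theorem [21].

**Theorem 6(b).** For a language decidable in time $2^{O(|w|)}$, apply Lemma 9 with $\ell=N=O(|w|)$. Then $k=O(|w|)$, and the rules and horizon are polynomial. The recursion runs in alternating time $2^{o(|w|)}$, and hence in deterministic space $2^{o(|w|)}$. ∎

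**Corollary 7.** Choose $\varepsilon\in(2\eta,1)$. Run the conversion, and apply the TME algorithm of Theorem 1 to its output, with threshold $\theta+\eta$ and gap $\varepsilon-2\eta$. This is a recursion of quasi-polynomial size for TMECor, contradicting Theorem 6(a). ∎

### A.7 Proof of Corollary 8

We first show that the guarantee of a given $p$-bounded coordinator in a short game can be approximated in polynomial space. A program that exceeds its limits is made to issue a default prescription.

For a terminal history $h\in H(S)$, the number $r(h)$ is the chance probability of $h$ times a second probability. The latter is the probability that the program, when fed the bits of $S$, prescribes all the team actions leading to $h$. It is an entry of a $2^{\mathrm{poly}(n)}$-th power of a stochastic matrix. This matrix has dimension $2^{\mathrm{poly}(n)}$ and efficiently computable entries.

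Compute the power by repeated squaring, recomputing entries recursively and rounding them down. Each squaring at most doubles the row-sum error, apart from the new rounding error. So polynomially many bits give accuracy $2^{-\mathrm{poly}(n)}$, in polynomial space. There are at most $n2^{n+1}$ terminal histories. A depth-first evaluation of (2) therefore gives the guarantee to within $\eta/3$.

Enumerating all programs of length at most $p(n)$, we approximate the best such guarantee in polynomial space. Now apply this to the short games of Lemma 9. On rejected inputs, every guarantee is at most $\eta$. If the first assertion failed, then on accepted inputs some guarantee would exceed $2\eta$. This would decide every language of EXP in polynomial space.

For the second assertion, run the TME algorithm of A.1 with gap $\varepsilon/2$, choosing $\theta$ between the TME value minus $\varepsilon$ and the TME value minus $\varepsilon/2$. The coordinator stores the current configuration. At each public state, it finds by polynomial-space search a guess from which both children accept. It then draws a prescription from the guessed local rule and moves to the observed child. By the soundness argument in A.1, this strategy guarantees more than $\theta$. ∎
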